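# Folding the Boundary: The Shape of Perimeter Minimizers in the Planar Skorokhod Embedding Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the simply connected domains whose Brownian exit point has real part with a given law $\mu$. Boudabra proved that their least conformal perimeter is attained whenever it is finite, and that a bounded convex Gross domain is the unique minimizer. We examine how far these two theorems can be improved.

The first cannot be restricted to vertically convex domains. We construct laws, with two atoms at a small distance $\varepsilon$, for which every vertically convex embedding exceeds the minimum by at least $(1/\pi-o(1))\,\varepsilon\log(1/\varepsilon)$. Such laws occur arbitrarily close to the arcsine law in total variation. There are also absolutely continuous laws for which minimizers exist and none is vertically convex.

The second does extend to nonconvex domains. Under smoothness and nondegeneracy bounds, the Gross domain remains the unique minimizer if its negative curvature is small in terms of those bounds. These results give negative answers to two questions of Boudabra.

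**2020 Mathematics Subject Classification.** Primary 49Q10, 60J65; Secondary 30C70, 30H10, 42A50.

**Keywords.** Planar Skorokhod embedding, conformal perimeter, vertical convexity, Gross embedding, Hilbert transform.

## 1. Introduction and Problem Formulation

Let $(Z_t)$ be a planar Brownian motion issued from $0$, and let $\tau_U$ be its exit time from a domain $U$. Given a centered, nondegenerate, compactly supported law $\mu$, let $\mathcal C(\mu)$ be the set of proper simply connected domains $U\ni0$ for which $\operatorname{Re}Z_{\tau_U}$ has law $\mu$. These are the *embeddings* of $\mu$. A law that is not centered will be identified with its centered translate.

Let $f_U:\mathbb D\to U$ be the Riemann map with $f_U(0)=0$ and $f_U'(0)>0$, and put

$$
\operatorname{Per}_c(U)=2\pi\|f_U'\|_{\mathbf H^1},\qquad m_c(\mu)=\inf_{U\in\mathcal C(\mu)}\operatorname{Per}_c(U).
$$

Gross [6] built an embedding $U^G_\mu=g(\mathbb D)$ from the quantile function $Q$ of $\mu$. Here $g$ is the analytic function vanishing at $0$ whose real boundary values are $q(t)=Q(1-|t|/\pi)$. This domain minimizes the area [7, 4] and the Skorokhod energy [2].

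The perimeter problem was introduced by Boudabra [3]. He showed that $m_c(\mu)$ is attained when finite [3, Theorem 3.1], and that $U^G_\mu$ need not attain it [3, Theorem 4.4]. He also showed that $U^G_\mu$ is the only minimizer when it is bounded and convex [3, Theorem 5.1].

A domain is *vertically convex* if it meets each vertical line in a connected set. Gross domains have this property, and so do the shorter competitors found in [3]. Since the constraint involves only the horizontal coordinate, an overhang would seem to waste length. The following questions are raised in [3, Section 7].

1. Is there always a vertically convex minimizer when $m_c(\mu)<\infty$?
2. If the Gross domain is a minimizer of finite perimeter, does it have to be convex?

We show that both answers are negative.

- **Folding can be necessary.** Theorem 3.1 bounds from below the excess perimeter of all vertically convex embeddings of certain laws. Section 5 derives examples near the arcsine law, and absolutely continuous examples.
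- **Convexity is not necessary.** Theorem 4.1 shows that smooth, nondegenerate, nearly convex Gross domains are unique minimizers among all embeddings. Section 5 applies it to nonconvex images of cubic polynomials.

Three auxiliary lemmas, marked $\dagger$, are proved in the appendix.

## 2. Boundary data and conformal perimeter

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$. Lengths $|E|$ and norms $\|\cdot\|_p$ refer to $dt$. For real $\psi\in L^1(\mathbb T)$ set

$$
\mathcal H\psi(t)=\frac1{2\pi}\,\mathrm{p.v.}\!\int_{\mathbb T}\psi(s)\cot\frac{t-s}2\,ds,\qquad N(\psi)=\int_{\mathbb T}|\psi+i\mathcal H\psi|\,dt .
$$

The functional $N$ is subadditive and is invariant under $\psi(t)\mapsto\pm\psi(-t)$.

A *datum* of $\mu$ is an absolutely continuous $u:\mathbb T\to\mathbb R$ that has law $\mu$ under $dt/2\pi$ and satisfies $N(u')<\infty$. Its *completion* is the analytic function $f$ with boundary values $u+i\mathcal Hu$. It satisfies $2\pi\|f'\|_{\mathbf H^1}=N(u')$. The embeddings of finite perimeter are exactly the images of the univalent completions.

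Integration by parts gives, almost everywhere,

$$
\mathcal Hu=L*u',\qquad \mathcal Hu'(t)=\mathrm{p.v.}\!\int_{\mathbb T}\bigl(u(t)-u(s)\bigr)K(t-s)\,ds,
\tag{2.1}
$$

where $L(t)=\frac1\pi\log|2\sin\frac t2|$ and $K(t)=(4\pi\sin^2\frac t2)^{-1}$.

We use the following classical facts [9, Chapter VII].

- If $\psi\in L\log L$, then $\mathcal H\psi\in L^1$, and $\int\eta\,\mathcal H\psi=-\int\psi\,\mathcal H\eta$ for bounded $\eta$.
- If $\psi\ge0$ and $\mathcal H\psi\in L^1$, then $\psi\in L\log L$.
- For $1<p\le2$ one has $\|\mathcal H\psi\|_p\le C(p-1)^{-1}\|\psi\|_p$.

Taking $p-1=1/\log(e+\beta/\alpha)$ in the last inequality gives, with an absolute constant $C_0$,

$$
\|\psi\|_1\le\alpha,\quad\|\psi\|_\infty\le\beta\quad\Longrightarrow\quad N(\psi)\le C_0\,\alpha\log(e+\beta/\alpha).
\tag{2.2}
$$

Call $u$ *unimodal* if it is nondecreasing on one arc and nonincreasing on the complementary arc. Part (b) below is classical and goes back to Robertson [8].

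**Lemma 2.1.** $\dagger$ *Let $u$ be a datum with completion $f$, and let $v=\operatorname{Im}f$ on $\mathbb T$.*

*(a) Suppose that, for almost every $x$, the set $\{u=x\}$ consists of finitely many upward or downward crossings and*

$$
\#\{\text{upward crossings with }v<y\}-\#\{\text{downward crossings with }v<y\}\le1
\tag{2.3}
$$

*for all $y$. Then $f$ is univalent. This applies in particular when $u$ is unimodal.*

*(b) If $f$ is univalent, then $f(\mathbb D)$ is vertically convex if and only if $u$ is unimodal.*

Let $m_v(\mu)$ be the infimum of $\operatorname{Per}_c$ over the vertically convex embeddings of $\mu$. By the lemma, it is also the infimum of $N(u')$ over the unimodal data of $\mu$.

## 3. A family of distributions where no minimizer is vertically convex

### 3.1 The distributions

Fix a compactly supported law $\nu$ with the following properties.

- It has an atom of mass $m>0$ at $0$, and it charges both $(-\infty,0)$ and $(0,\infty)$.
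- For some $A$ and all $x>0$, one has $\nu([-x,x]\setminus\{0\})\le Ax$.
- Its Gross embedding has finite conformal perimeter.

We open a strip of width $\varepsilon$ at the atom and move a small part of the atom into it. Let $\nu_-$ be the restriction of $\nu$ to $(-\infty,0)$. Let $\nu_+^\varepsilon$ be its restriction to $(0,\infty)$, translated to the right by $\varepsilon$. For $0<\gamma<m/2$ define

$$
\mu_{\gamma,\varepsilon}=\nu_-+(m-2\gamma)\,\delta_0+\frac\gamma\varepsilon\,\mathbf 1_{(0,\varepsilon)}\,dx+\gamma\,\delta_\varepsilon+\nu_+^\varepsilon .
\tag{3.1}
$$

**Theorem 3.1 (The cost of vertical convexity).** *There is $\gamma_0=\gamma_0(\nu)>0$ such that, for each fixed $\gamma\in(0,\gamma_0]$, the quantity $m_v(\mu_{\gamma,\varepsilon})$ stays bounded as $\varepsilon\downarrow0$ and*

$$
\liminf_{\varepsilon\downarrow0}\ \frac{m_v(\mu_{\gamma,\varepsilon})-m_c(\mu_{\gamma,\varepsilon})}{\varepsilon\log(1/\varepsilon)}\ \ge\ \frac1\pi .
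$$

*In particular, for small $\varepsilon$ the law $\mu_{\gamma,\varepsilon}$ has perimeter minimizers, and none of them is vertically convex.*

The mechanism is as follows. In a vertically convex embedding, the large atom produces a vertical slit. On the longer side of the boundary, the small mass lying to the right of $0$ must sit near the foot of this slit. If part of that mass is used to blunt the tip instead, the slit becomes shorter by about $\frac\varepsilon{2\pi}\log\frac1\varepsilon$. This is the same logarithm as in the classical edge correction for a thick conducting plate. The new boundary has to come back to the line $x=0$, so it resembles a flag on a pole.

We do not know the best vertically convex embedding, so we shall improve all of them, with no regularity beyond finite perimeter.

Put $\ell=2\pi\gamma$, and assume $\ell\le1$. In this section, constants $C,c$ and smallness conditions on $\varepsilon$ may depend on $\nu$, $\gamma$ and the parameters $d,B,\theta,\kappa,\Gamma$ introduced below. They do not depend on $\varepsilon$ or on the functions considered.

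### 3.2 The tip of the slit

Let $u_0$ be an absolutely continuous unimodal function with law $\nu$. Its zero set consists of two closed arcs, possibly degenerate. We call $I=[a,b]$ the one on which $u_0$ passes from negative to positive values, and $I^*$ the other. They are separated by the arcs $\{u_0>0\}$ and $\{u_0<0\}$, whose lengths depend only on $\nu$. Let $p>0$ be the smaller of these two lengths.

Every statement about $I$ has a mirror version for $I^*$, obtained by replacing $u_0(t)$ with $u_0(-t)$.

**Lemma 3.2.** $\dagger$ *For every $d>0$ there are $r=r(d)\in(0,d/4]$ and $c>0$, depending only on $\nu$ and $d$, with the following property. If $|I|\ge d$, there is $t_0\in[a+2r,b-2r]$ such that*

$$
\operatorname{sgn}(t_0-t)\,\mathcal Hu_0'(t)\ge c\,|t-t_0|\quad(a<t<b),\qquad
|\mathcal Hu_0'(t)|\le c^{-1}|t-t_0|\quad(|t-t_0|\le r).
$$

We call $t_0$ the *tip*. A *background* for $I$ is a function $\omega=u_0'+\psi^*$ with $N(\omega)<\infty$, where $\psi^*$ is supported in $I^*$ and $\|\psi^*\|_1\le3\varepsilon$.

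**Proposition 3.3.** *Let $|I|\ge d$, let $\omega$ be a background for $I$, and let $\varepsilon$ be small.*

*(a) If $\psi\ge0$ belongs to $L\log L$, is supported in $I$ and has integral $\varepsilon$, then*

$$
N(\omega+\psi)\ge N(\omega)-\frac2\pi\int_I\psi(t)\log\frac1{\max(\sqrt\varepsilon,|t-t_0|)}\,dt-C\varepsilon .
$$

*(b) If $0\le\psi\le B\sqrt\varepsilon$ and $\psi$ is supported in $[t_0,t_0+\sqrt\varepsilon]$, then*

$$
N(\omega+\psi)\le N(\omega)-\frac1\pi\Bigl(\int\psi\Bigr)\log\frac1\varepsilon+C\varepsilon .
$$

*Proof.* On $I$ we have $\omega=0$. Since $\operatorname{dist}(I,I^*)\ge p$, we also have $\mathcal H\omega=\mathcal Hu_0'+O(\varepsilon)$ there. Lemma 3.2 therefore gives, on $I$,

$$
\begin{aligned}
\operatorname{sgn}(t_0-t)\,\mathcal H\omega(t)&\ge c\,|t-t_0|&&\text{if }|t-t_0|\ge\sqrt\varepsilon,\\
|\mathcal H\omega(t)|&\le C\sqrt\varepsilon&&\text{if }|t-t_0|\le\sqrt\varepsilon .
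\end{aligned}
\tag{3.2}
$$

(a) We choose real functions $\xi,\eta$ with $\xi^2+\eta^2\le1$. Off $I$, choose them so that $\xi\omega+\eta\,\mathcal H\omega=|\omega+i\mathcal H\omega|$. On $I$, let $\xi=0$, and let $\eta(t)$ be $(t_0-t)/\sqrt\varepsilon$ truncated to $[-1,1]$. By (3.2),

$$
N(\omega+\psi)\ge\int\bigl(\xi(\omega+\psi)+\eta\,\mathcal H(\omega+\psi)\bigr)\ge N(\omega)-C\varepsilon-\int\psi\,\mathcal H\eta .
$$

Fix $t\in I$ and put $D=\max(\sqrt\varepsilon,|t-t_0|)$. We claim that

$$
\eta(t-h)-\eta(t+h)\le\min(2,4h/D)\qquad(0<h<\pi).
$$

Only $h<D/2$ needs checking. If $|t-t_0|\le2\sqrt\varepsilon$, both points lie in $I$, where $\eta$ has Lipschitz constant $\varepsilon^{-1/2}\le 2/D$. Otherwise either $\eta(t+h)=1$ or $\eta(t-h)=-1$, and the left side is nonpositive. This proves the claim.

Since $\cot(h/2)\le2/h$, it follows that

$$
\mathcal H\eta(t)=\frac1{2\pi}\int_0^\pi\bigl(\eta(t-h)-\eta(t+h)\bigr)\cot\frac h2\,dh\le\frac2\pi\log\frac1D+C
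$$

for almost every $t\in I$. This gives (a).

(b) We have $\|\psi\|_1\le B\varepsilon$ and $\|\psi\|_2\le B\varepsilon^{3/4}$. Let $k\ge2$ be a constant and set $E=\{k\sqrt\varepsilon\le|t-t_0|\le r\}$.

The integral of $|\psi+i\mathcal H\psi|$ over $\mathbb T\setminus E$ is at most $C\varepsilon$. Near the tip this follows from Cauchy–Schwarz, and far from it from the boundedness of the kernel.

On $E$, the function $\mathcal H\psi$ has the sign of $t-t_0$, and

$$
\mathcal H\psi(t)=\frac{\int\psi}{\pi(t-t_0)}+O\Bigl(\varepsilon+\frac{\varepsilon^{3/2}}{(t-t_0)^2}\Bigr).
$$

Fix $k$ so large that (3.2) gives $|\mathcal H\psi|\le|\mathcal H\omega|$ on $E$. The two functions have opposite signs there, so $|\mathcal H(\omega+\psi)|=|\mathcal H\omega|-|\mathcal H\psi|$ on $E$. Finally,

$$
\int_E|\mathcal H\psi|\ge\frac2\pi\Bigl(\int\psi\Bigr)\log\frac1{\sqrt\varepsilon}-C\varepsilon ,
$$

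which proves (b). $\square$

### 3.3 Flags

Suppose $|I|\ge d$. Take a measurable function $\lambda:(0,\varepsilon)\to[\varepsilon,1]$ and a number $\zeta>0$ such that

$$
\zeta+\frac\ell\varepsilon\int_0^\varepsilon\lambda(x)\,dx\le2r(d).
\tag{3.3}
$$

A *passage of weight $k$* is a monotone function that runs once through $[0,\varepsilon]$ and spends time $k\frac\ell\varepsilon\lambda(x)\,dx$ at the levels $dx$. It is Lipschitz, and its speed at level $x$ is $\varepsilon/(k\ell\lambda(x))$.

The *flag with data $(\lambda,\zeta)$* is the continuous function on $I$ made of the following consecutive pieces:

1. the value $0$ on $[a,t_0]$;
2. a rising passage of weight $\sqrt\varepsilon$, called the *fast passage*;
3. the value $\varepsilon$, for time $\zeta$;
4. a falling passage of weight $(1-\sqrt\varepsilon)/2$;
5. the value $0$, for all the time left over;
6. a rising passage of weight $(1-\sqrt\varepsilon)/2$, ending at $b$.

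These pieces fit by (3.3). The flag spends time $\frac\ell\varepsilon\lambda(x)\,dx$ at the levels $dx\subset(0,\varepsilon)$, and time $\zeta$ at the level $\varepsilon$. Its derivative $\tilde\psi$, extended by zero, satisfies

$$
\|\tilde\psi\|_1=3\varepsilon,\qquad\|\tilde\psi\|_\infty\le\frac1{\ell\sqrt\varepsilon},\qquad\|\tilde\psi\|_2\le C\varepsilon^{1/4}.
\tag{3.4}
$$

**Lemma 3.4.** *Let $0<\theta\le1$ and $0<\kappa\le\frac12$. Suppose that $|\{\lambda<\kappa\}|\le\theta\varepsilon$ and $\zeta\ge\kappa\ell$. For small $\varepsilon$ and every background $\omega$, the following hold.*

*(a) With an absolute constant $C_1$,*

$$
N(\omega+\tilde\psi)\le N(\omega)-\Bigl(\frac1\pi-C_1\theta\Bigr)\varepsilon\log\frac1\varepsilon+C\varepsilon .
$$

*(b) The function $L*(\omega+\tilde\psi)$ is smaller at every point of the falling passage than at every point of the fast passage.*

*Proof.* (a) Write $\tilde\psi=\psi_1+\psi_2+\psi_3$. Here $\psi_3$ collects the times, in all three passages, at which the level lies in $\{\lambda<\kappa\}$. The rest of the fast passage is $\psi_1$, and the rest of the other two passages is $\psi_2$.

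Then $0\le\psi_1\le\sqrt\varepsilon/(\kappa\ell)$. Its support lies in $[t_0,t_0+\sqrt\varepsilon]$, and $\int\psi_1\ge(1-\theta)\varepsilon$. So Proposition 3.3(b) applies to $\psi_1$.

Next, $|\psi_2|\le C\varepsilon$, so $N(\psi_2)\le C\varepsilon$. Finally, $\|\psi_3\|_1\le3\theta\varepsilon$, so (2.2) and (3.4) give

$$
N(\psi_3)\le\tfrac92C_0\theta\,\varepsilon\log\frac1\varepsilon+C\varepsilon .
$$

Subadditivity of $N$ proves (a).

(b) On $I$ we have $|L*\psi^*|\le C\varepsilon$ and $|L*\tilde\psi|\le\|L\|_2\|\tilde\psi\|_2\le C\varepsilon^{1/4}$. The function $L*u_0'$ has derivative $\mathcal Hu_0'\le-c(t-t_0)$ on $(t_0,b)$. It therefore drops by at least $c\zeta^2/2$ between the two passages. For small $\varepsilon$ this drop exceeds the errors. $\square$

### 3.4 Proof of Theorem 3.1

Let $u$ be a unimodal datum of $\mu_{\gamma,\varepsilon}$. Collapsing the strip gives

$$
u_0=\min(u,0)+\max(u-\varepsilon,0),
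$$

which is unimodal with law $\nu$. The function $u$ rises from $0$ to $\varepsilon$ on $I$ and falls back on $I^*$. Moreover $|I|+|I^*|=2\pi m$.

The arc $I$ may spend almost no time at certain levels, and a flag needs some time at each level. The next lemma allows us to borrow it from $I^*$.

**Lemma 3.5.** $\dagger$ *Let $N(u')\le\Gamma$ and $\varepsilon\le\frac12$. Let $\sigma$ be an increasing piecewise linear homeomorphism of $\mathbb T$ with $|\sigma'-1|\le\varepsilon$. Suppose it has at most four corners, all in $I\cup I^*$. Then*

$$
N\bigl((u\circ\sigma^{-1})'\bigr)\le N(u')+C\varepsilon .
$$

We now prove the theorem.

*Step 1. Choice of parameters.* Put $r_0=r(\pi m)$, and choose $\gamma_0$ so that $\ell\le\min(1,r_0/2)$ for $\gamma\le\gamma_0$. In particular $2\ell\le r_0\le\pi m/4$.

The quantile functions of $\mu_{\gamma,\varepsilon}$ and $\nu$ differ by a function with Lipschitz constant $\varepsilon/\gamma$. Hence the Gross perimeters of the laws $\mu_{\gamma,\varepsilon}$ are bounded for $\varepsilon\le\frac12$. So is $m_v(\mu_{\gamma,\varepsilon})$, and it suffices to treat unimodal data with $N(u')\le\Gamma$, for a fixed $\Gamma$.

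Fix $\theta\in(0,1)$. Put $d=\theta\ell/2$, and choose $\kappa\in(0,\frac12]$ with $\kappa\ell\le r(d)$.

*Step 2. The longer arc does not use its tip.* After a reflection we may assume $|I|\ge\pi m$. Write

$$
u'=u_0'+\psi+\psi^*,\qquad\psi=u'\mathbf 1_I,\qquad\psi^*=u'\mathbf 1_{I^*}.
$$

Take a smooth cutoff $\chi\ge0$ that equals $1$ on $I$ and is supported where $u$ is nondecreasing. The commutator $\mathcal H(\chi u')-\chi\mathcal Hu'$ is bounded. Thus $\chi u'\ge0$ has an integrable conjugate, and so $\psi\in L\log L$. The same holds for $\psi^*$. All the values of $N$ below are therefore finite.

The total time spent by $u$ in $(0,\varepsilon]$ is $2\ell$. By monotonicity, $\psi$ is supported in $[b-2\ell,b]$, which lies at distance at least $r_0$ from the tip. Proposition 3.3(a) gives

$$
N(\omega)\le N(\omega+\psi)+C\varepsilon\qquad\text{for every background }\omega\text{ for }I.
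\tag{3.5}
$$

*Step 3. The case $|I^*|\ge d$.* Replace $u$ on $I^*$ by the mirror flag with data $\lambda\equiv\kappa$ and $\zeta=\kappa\ell$. The mirror version of Proposition 3.3(a) shows that

$$
N(u_0'+\psi)\le N(u')+\frac1\pi\,\varepsilon\log\frac1\varepsilon+C\varepsilon .
$$

By Lemma 3.4(a), the replacement therefore increases $N$ by at most $C_1\theta\varepsilon\log\frac1\varepsilon+C\varepsilon$.

Next replace $u$ on $I$ by the flag with data $\lambda\equiv1-\kappa$ and $\zeta=(1-\kappa)\ell$. Both flags satisfy (3.3), with $r(d)$ and $r_0$ respectively. By (3.5) and Lemma 3.4(a), the resulting function $\tilde u$ satisfies

$$
N(\tilde u')\le N(u')-\Bigl(\frac1\pi-2C_1\theta\Bigr)\varepsilon\log\frac1\varepsilon+C\varepsilon .
\tag{3.6}
$$

*Step 4. The case $|I^*|<d$.* Let $R\subset I^*$ be the arc on which $0<u<\varepsilon$, and let $S\subset I$ be the arc on which $u=0$. Then $|R|\le\ell\le|S|$.

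Let $\sigma$ have slope $1-\varepsilon$ on $R$, slope $1+\varepsilon|R|/|S|$ on $S$, and slope $1$ elsewhere. By Lemma 3.5, the function $\bar u=u\circ\sigma^{-1}$ satisfies $N(\bar u')\le N(u')+C\varepsilon$.

The collapse of $\bar u$ still has law $\nu$, and $\sigma(I)$ is at least as long as $I$. The rising part of $\bar u$ on $\sigma(I)$ is a translate of that of $u$ on $I$. Hence (3.5) holds for $\bar u$ too.

Let $\frac\ell\varepsilon\lambda^*(x)\,dx$ be the time that $u|_R$ spends at the levels $dx$. Then $0\le\lambda^*\le1$ and $\int\lambda^*=\varepsilon|R|/\ell\le\theta\varepsilon/2$. Set

$$
\lambda=1-(1-\varepsilon)\lambda^*,\qquad\zeta=\ell-|I^*\cap\{u=\varepsilon\}| .
$$

We have $\varepsilon\le\lambda\le1$ and $\ell/2\le\zeta\le\ell$. Also

$$
|\{\lambda<\kappa\}|\le|\{\lambda^*>\tfrac12\}|\le\theta\varepsilon .
$$

Replace $\bar u$ on $\sigma(I)$ by the flag with these data, and call the result $\tilde u$. By (3.5) and Lemma 3.4(a), the estimate (3.6) holds again. From now on, in this case, $I$ and $I^*$ denote their images under $\sigma$.

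*Step 5. Admissibility.* In both cases $\tilde u$ has the same distribution as $u$ outside $[0,\varepsilon]$. It spends time $\frac\ell\varepsilon\,dx$ at the levels $dx\subset(0,\varepsilon)$, and time $\ell$ at the level $\varepsilon$. The remaining time is spent at $0$. So $\tilde u$ is a datum of $\mu_{\gamma,\varepsilon}$.

We check (2.3), with $\tilde v=L*\tilde u'$. Almost every level outside $[0,\varepsilon]$ has at most one upward crossing.

A level in $(0,\varepsilon)$ has two upward crossings and one downward crossing in $I$. By Lemma 3.4(b), the downward crossing is lower than the fast upward one. Thus $I$ contributes at most $1$ to the left side of (2.3).

The arc $I^*$ contributes at most $0$. In Step 4 this holds because $\tilde u$ is nonincreasing on $I^*$. In Step 3, reflection reverses both directions and heights. So the only upward crossing in $I^*$ is higher than the fast downward one.

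By Lemma 2.1, $\tilde u$ defines an embedding, and $m_c(\mu_{\gamma,\varepsilon})\le N(\tilde u')$. Take the infimum over $u$ in (3.6). Then let $\varepsilon\downarrow0$, and afterwards $\theta\downarrow0$. This proves the stated inequality. Minimizers exist by [3, Theorem 3.1]. $\square$

## 4. Case where a nonconvex Gross embedding is the minimizer

For $M\ge1$, let $\mathcal G_M$ be the set of Gross maps $g$, with real boundary values $q$, such that

$$
\|g\|_{C^5(\overline{\mathbb D})}\le M,\qquad|g'|\ge\frac1M\ \text{ on }\overline{\mathbb D},\qquad-q'(t)\ge\frac{\sin t}M\ \text{ on }[0,\pi].
$$

Curvature is signed so that it is positive for the disc.

**Theorem 4.1 (Minimality beyond convexity).** *For each $M\ge1$ there is $k_0=k_0(M)>0$ with the following property. If the Gross map of $\mu$ lies in $\mathcal G_M$ and the curvature of $\partial U^G_\mu$ is everywhere at least $-k_0$, then $U^G_\mu$ is the unique minimizer of $\operatorname{Per}_c$ in $\mathcal C(\mu)$.*

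The proof compares a competitor with $g$ in two ways. Step 2 uses a square root of the derivative, as in Carleman's proof of the isoperimetric inequality. Steps 3 and 4 give a weighted, quantitative form of the containment theorem of Pruss (see [7] and [3, Theorem 2.2]). The device of splitting a cosine off the kernel is taken from [4, Theorem 4.4].

We use the Riesz rearrangement inequality on the circle [1, 5]. It states that, for bounded $F,G$ and a bounded even kernel $k$ that is nonincreasing on $[0,\pi]$, the integral $\iint F(t)G(s)k(t-s)\,ds\,dt$ does not decrease when $F$ and $G$ are replaced by their symmetric decreasing rearrangements.

*Proof.* Constants depend only on $M$, and we assume $k_0\le1$. Let $U\in\mathcal C(\mu)$ satisfy $\operatorname{Per}_c(U)\le\operatorname{Per}_c(U^G_\mu)$. Put $f=f_U$, let $u$ be its datum, and set $\phi=u-q$. We must show that $\phi=0$.

*Step 1. Cancellation from the common law.* Let $w\in C^2(\mathbb T)$ be even. Then $|w'|\le C\|w\|_{C^2}|q'|$. So $w=\Theta(q)$, where $\Theta$ has Lipschitz constant at most $C\|w\|_{C^2}$.

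A primitive of $\Theta$ has the same integral along $u$ as along $q$. Taylor's formula therefore gives

$$
\Bigl|\int w\phi\Bigr|\le C\|w\|_{C^2}\|\phi\|_2^2 .
\tag{4.1}
$$

For $w=\cos t$ we have $\Theta'\ge c$, because $|q'|\le C|\sin t|$. The same argument then gives

$$
\pi\bigl(g'(0)-f'(0)\bigr)=-\int\phi\cos t\,dt\ge c\,\|\phi\|_2^2 .
\tag{4.2}
$$

*Step 2. An upper bound for the area deficit.* Let $\xi+i\eta=ie^{it}g'/|g'|$ be the unit tangent of the Gross boundary. The function $\xi$ is odd and $\eta$ is even.

Since $f'$ and $g'$ have no zeros in $\mathbb D$, we can define $h=\sqrt{f'/g'}\in\mathbf H^2$ with $h(0)>0$. Subtracting from $|f'|$ the component of $ie^{it}f'$ along the tangent gives

$$
|f'|-\bigl(\xi u'+\eta\,\mathcal Hu'\bigr)=|g'|\bigl(|h|^2-\operatorname{Re}h^2\bigr)=2|g'|(\operatorname{Im}h)^2 .
$$

Integration yields

$$
0\ge\operatorname{Per}_c(U)-\operatorname{Per}_c(U^G_\mu)=2\int|g'|(\operatorname{Im}h)^2+\int(\mathcal H\eta'-\xi')\,\phi .
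$$

The function $\mathcal H\eta'-\xi'$ is even, with $C^2$ norm at most $C$. By (4.1), $\|\operatorname{Im}h\|_2\le C\|\phi\|_2$. Moreover,

$$
\|h-h(0)\|_2^2=2\|\operatorname{Im}h\|_2^2,\qquad|h(0)-1|\le\frac{|f'(0)-g'(0)|}{g'(0)}\le C\|\phi\|_2 .
$$

Hence $\|h-1\|_2\le C\|\phi\|_2\le C$, and so

$$
N(\phi')=\|g'(h-1)(h+1)\|_1\le C\|\phi\|_2 .
$$

As $\phi$ has mean zero, $\|\phi\|_\infty\le N(\phi')$. The area of $U$ equals $\int u\,\mathcal Hu'$. Using (4.1) with $w=\mathcal Hq'$, we obtain

$$
\operatorname{Area}(U)-\operatorname{Area}(U^G_\mu)=\int\phi\,\mathcal H\phi'+2\int\phi\,\mathcal Hq'\le C\|\phi\|_2^2 .
\tag{4.3}
$$

*Step 3. Comparison at equal horizontal positions.* Write $\eta=\chi(q)$, with $\chi$ Lipschitz. If $\alpha$ is the tangent angle, then $\eta'=\alpha'\cos\alpha$ and $q'=|g'|\cos\alpha$. So $\chi'(q)=\alpha'/|g'|$ is the curvature. The function $\chi$ equals $-1$ at $\min q$ and $1$ at $\max q$.

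For a Lipschitz function $\Phi$, put

$$
E_\Phi(u)=\int\Phi(u)\,\mathcal Hu'=\frac12\iint\bigl(\Phi(u(t))-\Phi(u(s))\bigr)\bigl(u(t)-u(s)\bigr)K(t-s)\,ds\,dt .
$$

The second equality is Parseval's formula. It applies because $u$ and $\Phi(u)$ are continuous and belong to the Sobolev space of order $1/2$, while $\mathcal Hu'\in L^1$.

We have $|f'|\ge\sqrt{1-\chi(u)^2}\,|u'|+\chi(u)\,\mathcal Hu'$. Also, $u$ crosses each interior level at least twice. Therefore

$$
\operatorname{Per}_c(U)\ge2\int_{\min q}^{\max q}\sqrt{1-\chi(x)^2}\,dx+E_\chi(u),
$$

with equality for the Gross domain. It follows that $E_\chi(u)\le E_\chi(q)$.

By hypothesis, $\Phi(x)=\chi(x)+k_0x$ is nondecreasing. By (4.3),

$$
E_\Phi(u)-E_\Phi(q)\le Ck_0\|\phi\|_2^2 .
\tag{4.4}
$$

*Step 4. The opposite inequality.* Since $K(t)=[2\pi(1-\cos t)]^{-1}$, the kernel $K_1=K-\frac1{8\pi}\cos t$ is positive and nonincreasing on $(0,\pi]$.

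Replace $K$ in the double integral by $\min(K_1,n)$ and expand the product. The diagonal terms depend only on $\mu$. The cross terms enter with a minus sign, and are largest for $q$ by the Riesz inequality. Letting $n\to\infty$, we see that the part of $E_\Phi$ coming from $K_1$ is at least as large for $u$ as for $q$.

Put $A_u=\int\Phi(u)\cos t\,dt$. Since $\int u\cos t\,dt=\pi f'(0)$ and $\int u\sin t\,dt=0$, the part coming from the cosine equals $-\frac18A_uf'(0)$. The Hardy–Littlewood inequality gives $A_u\le A_q$. Hence

$$
E_\Phi(u)-E_\Phi(q)\ge\tfrac18\bigl(A_qg'(0)-A_uf'(0)\bigr)\ge\tfrac18A_q\bigl(g'(0)-f'(0)\bigr).
$$

On $[0,\pi]$, the function $-(\Phi(q))'$ takes values in $[0,C]$ and has integral at least $2$. Thus

$$
A_q=-2\int_0^\pi(\Phi(q))'\sin t\,dt\ge c .
$$

Combining this with (4.2) and (4.4) gives $c\|\phi\|_2^2\le Ck_0\|\phi\|_2^2$. For $k_0<c/C$ we conclude that $\phi=0$, and so $U=U^G_\mu$. $\square$

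## 5. Illustrations

### 5.1 Folded minimizers near the arcsine and uniform laws

Let $\mu$ be a centered law on a compact interval. Suppose its density is continuous in the interior and bounded below by a positive constant. For $0<m<1$ take $\nu=(1-m)\mu+m\delta_0$.

The quantile function of $\nu$ is Lipschitz, so its Gross embedding has finite perimeter. The other assumptions of Section 3.1 are clear. As $\varepsilon\downarrow0$, the centered translate of $\mu_{\gamma,\varepsilon}$ lies within $m+o(1)$ of $\mu$ in total variation.

Thus *every such $\mu$ is a total variation limit of laws that have minimizers, none of them vertically convex.* This includes the arcsine and uniform laws, whose own minimizers are convex [3, Section 6].

### 5.2 Absolutely continuous examples

**Corollary 5.1.** *There is a Jordan domain with real-analytic boundary whose real exit law is absolutely continuous and has minimizers, none of them vertically convex.*

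*Proof.* By Theorem 3.1, choose a law $\mu$ and $U\in\mathcal C(\mu)$ with $P:=\operatorname{Per}_c(U)<m_v(\mu)$. For $\rho<1$, let $\mu_\rho$ be the real exit law of $f_U(\rho\mathbb D)$.

This law is absolutely continuous, since its datum is real-analytic and nonconstant. Also $m_c(\mu_\rho)\le P$, and $\mu_\rho\to\mu$ weakly as $\rho\uparrow1$.

Suppose that, along a sequence $\rho\uparrow1$, the laws $\mu_\rho$ had unimodal data $u_\rho$ with $N(u_\rho')\le P$. The $n$-th coefficients of their completions are at most $P/(2\pi n)$ in modulus. As in the proof of [3, Theorem 3.1], a subsequence converges in $L^2$ and almost everywhere to a datum $u$ of $\mu$ with $N(u')\le P$.

This limit is unimodal. Otherwise $u-x$ would alternate strictly in sign at four cyclically ordered points, for some $x$. By continuity these could be taken among the points of convergence, and the same would then hold for some $u_\rho$.

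This contradicts $P<m_v(\mu)$. So $f_U(\rho\mathbb D)$ has the required property for $\rho$ close to $1$. $\square$

### 5.3 Nonconvex cubic minimizers

Consider the polynomials $F_b(z)=z+bz^3/3$ of [3, Section 4], with the Brownian motion started at $F_b(0)=0$. Their real boundary values satisfy

$$
-q'(t)=(1-b+4b\cos^2t)\sin t .
$$

Hence, for $0\le b\le\frac12$, they are Gross maps belonging to a single class $\mathcal G_M$.

The curvature at $F_b(z)$, for $|z|=1$, is

$$
\frac1{|1+bz^2|}\Bigl(3-2\operatorname{Re}\frac1{1+bz^2}\Bigr).
$$

For $\frac13<b\le\frac12$ it is negative at $z=\pm i$, and it is everywhere at least $-4(3b-1)$.

By Theorem 4.1, *there is $b_*>\frac13$ such that, for $\frac13<b<b_*$, the nonconvex domain $F_b(\mathbb D)$ is the unique perimeter minimizer for its exit law $\mu_b$.* For these laws,

$$
m_c(\mu_b)=\int_0^{2\pi}|1+be^{2it}|\,dt .
$$

This value is strictly larger than the convex-hull lower bound of [3, Theorem 5.1].

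## 6. Concluding remarks and open problems

Near a smooth, nondegenerate convex Gross domain, the Gross embedding keeps its optimality even after convexity is lost. A perturbation of the law that is small only in total variation can make every vertically convex embedding suboptimal. We have not computed the thresholds $\gamma_0$, $k_0$ and $b_*$, and we do not identify the minimizers in Theorem 3.1.

**Number of folds.** Is there, for each $n$, a law all of whose minimizers meet some vertical line in at least $n$ components? Theorem 3.1 settles $n=2$. An iteration of the construction would have to preserve univalence at points where a folded boundary touches itself.

**Size of the gap.** Is $\varepsilon\log(1/\varepsilon)$ the true order of $m_v-m_c$ for the laws (3.1)? More generally, how large can $m_v/m_c$ be?

**Regularity in Theorem 4.1.** Does the Gross domain remain optimal when the ratio of the density to the arcsine density is only assumed to be uniformly close to $1$?

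## 7. Appendix: Proofs of the technical tools

*Proof of Lemma 2.1.* (a) Suppose $x+iy$ is off the boundary curve and $x$ is one of the levels in the hypothesis. Then the left side of (2.3) is the winding number of the curve about $x+iy$. This equals the number of preimages of that point in $\mathbb D$.

The curve has zero area, so almost every point has at most one preimage. A nonconstant analytic function that is not injective covers some open set twice. Hence $f$ is univalent.

(b) Let $\min u<x<\max u$. The line $\operatorname{Re}w=x$ meets $f(\mathbb D)$ in a union of crosscuts. There is exactly one crosscut if and only if both $\{\operatorname{Re}f>x\}$ and $\{\operatorname{Re}f<x\}$ are connected in $\mathbb D$.

If both are connected, then $u-x$ cannot alternate strictly in sign at four cyclically ordered points. When this holds for every $x$, the function $u$ is monotone on each of the two arcs joining a minimum point to a maximum point.

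Conversely, let $u$ be unimodal. By the maximum principle, each component of $\{\operatorname{Re}f>x\}$ reaches the single open arc $\{u>x\}$. So there is only one component. The same applies to $\{\operatorname{Re}f<x\}$. $\square$

*Proof of Lemma 3.2.* Let $J$ be the arc $\{u_0>0\}$, and let $s\in J$. By unimodality, $u_0\le u_0(s)$ between $s$ and one of the endpoints of $J$. Therefore

$$
\operatorname{dist}(s,\partial J)\le2\pi\,\nu\bigl((0,u_0(s)]\bigr)\le2\pi A\,u_0(s).
\tag{7.1}
$$

The analogous bound holds on the negative arc.

By (2.1), for $a<t<b$,

$$
V(t):=\mathcal Hu_0'(t)=-\frac1{4\pi}\int_b^{a+2\pi}\frac{u_0(s)}{\sin^2\frac{s-t}2}\,ds .
$$

Suppose $b-t\le d/2$. Then the negative arc is at distance at least $\min(d/2,p)$ from $t$, and (7.1) gives

$$
V(t)\le-c\int_0^{p/2}\frac{h\,dh}{(h+b-t)^2}+C\le-c\log\frac1{b-t}+C .
$$

Similarly, $V(t)\ge c\log\frac1{t-a}-C$ when $t-a\le d/2$. We can thus choose $r\le d/4$, depending only on $\nu$ and $d$, so that $V>0$ on $(a,a+2r]$ and $V<0$ on $[b-2r,b)$. Then $V$ has a zero $t_0\in[a+2r,b-2r]$.

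The derivative $V'$ is bounded on $[t_0-r,t_0+r]$ in terms of $r$ and $\|u_0\|_\infty$. This gives the second inequality of the lemma.

For the first, take $t^*\in I^*$ with $b<t^*<a+2\pi$, and put $G(t)=V(t)\sin^2\frac{t^*-t}2$. Differentiating under the integral gives

$$
G'(t)=-\frac{\sin\frac{t^*-t}2}{4\pi}\int_b^{a+2\pi}\frac{u_0(s)\sin\frac{t^*-s}2}{\sin^3\frac{s-t}2}\,ds .
$$

The integrand is nonnegative. By (7.1), it is at least $c$ on the middle third of $J$. Also $p\le t^*-t\le2\pi-p$. Hence $G'\le-c$ on $(a,b)$.

Since $G(t_0)=0$, and $V$ has the sign of $G$ with $|V|\ge|G|$, the first inequality follows. $\square$

*Proof of Lemma 3.5.* Put $\bar u=u\circ\sigma^{-1}$, so that $\sigma'(t)\,\bar u'(\sigma(t))=u'(t)$. By (2.1), for almost every $t$,

$$
\sigma'(t)\,\mathcal H\bar u'(\sigma(t))-\mathcal Hu'(t)=\int_{|s-t|<\pi}\bigl(u(t)-u(s)\bigr)k(t,s)\,ds,
\tag{7.2}
$$

where

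$$
k(t,s)=\sigma'(t)\sigma'(s)K\bigl(\sigma(t)-\sigma(s)\bigr)-K(t-s).
$$

It suffices to bound the $L^1$ norm of (7.2) by $C\varepsilon$.

The function $K(h)-1/(\pi h^2)$ is smooth on $|h|\le3\pi/2$, and all difference quotients of $\sigma$ lie within $\varepsilon$ of $1$. Hence $|k(t,s)|\le C\varepsilon|t-s|^{-2}$. If no corner lies between $s$ and $t$, the singular terms cancel, and $|k(t,s)|\le C\varepsilon$.

If a corner $t_j$ lies between them, use

$$
|u(t)-u(s)|\le|u(t)-u(t_j)|+|u(t_j)-u(s)| .
$$

The $L^1$ norm of (7.2) is then at most

$$
C\varepsilon\Bigl(\|u\|_\infty+\sum_j\int_{-\pi}^{\pi}\frac{|u(t_j+h)-u(t_j)|}{|h|}\,dh\Bigr).
$$

Since $t_j\in I\cup I^*$, the differences $u(t_j+h)-u(t_j)$ and $u(t_j)-u(t_j-h)$ have one common sign for $0<h<p$. Write the harmonic extension of $\mathcal Hu$ along the radius ending at $t_j$ with the conjugate Poisson kernel, and apply Fatou's lemma. This gives

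$$
\int_0^p\bigl(|u(t_j+h)-u(t_j)|+|u(t_j)-u(t_j-h)|\bigr)\cot\frac h2\,dh\le C\bigl(\|\mathcal Hu\|_\infty+\|u\|_\infty\bigr).
$$

Finally, $\mathcal Hu$ has mean zero and total variation at most $\Gamma$. So $\|\mathcal Hu\|_\infty\le\Gamma$, and the lemma follows. $\square$
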